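\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dr}[3]{\mathrm{D}_{#1}\left(#2\,\middle\|\,#3\right)}
\newcommand{\rbr}{\rho_{\mathrm{BR}}}
\newcommand{\rpf}{\rho_{\mathrm{PF}}}
\DeclareMathOperator{\Ber}{Ber}
\allowdisplaybreaks

\title{Limits of Exact zCDP Characterizations:\\ Report Noisy Max and Randomized Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison and Manurangsi computed the tight zero-concentrated differential privacy (zCDP) parameters of several $\eps$-DP mechanisms. Each is a KL divergence with a short closed form. We determine how far such results extend to report noisy max and to $k$-Randomized Response ($k$-RR), which they left open.

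For report noisy max with i.i.d.\ noise from a log-concave density and arbitrarily many candidates, we show that their upper bound for $\eps$-bounded range mechanisms is a \emph{lower} bound whenever the mechanism is tightly $\eps$-DP. The worst such noise is exponential, which gives permute-and-flip. We find its tight zCDP parameter by proving that every neighboring pair of its output distributions is a post-processing of a pair with two candidates. For $k$-RR we characterize the tight parameter for all $k$ and $\eps$, and show that their necessary condition for it to equal the KL divergence is sufficient. Finally, we prove that the tight parameter is not an elementary, or even Liouvillian, function of $\eps$ for permute-and-flip, nor for $k$-RR where that condition fails.
\end{abstract}

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
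Tightly $\eps$-DP mechanism & Tight zCDP bound & Asymptotics & Reference\\
\hline
Noisy max, best log-concave noise & $\frac{\eps}{e^\eps-1}+\log\frac{e^\eps-1}{\eps}-1$ & $\frac{\eps^2}{8}$ as $\eps\to0$ & Theorem~\ref{thm:rnm}\\
\hline
Noisy max, worst log-concave noise & $\rpf(\eps)$, see \eqref{eq:pf-param}$^\dagger$ & $\frac{\eps^2}{2}-\frac{\eps^3}{4}$ as $\eps\to0$ & Theorems~\ref{thm:pf}, \ref{thm:rnm}\\
\hline
$k$-RR, $k\le k^*(\eps)$ & $\frac{\eps(e^\eps-1)}{e^\eps+k-1}$ & & Theorem~\ref{thm:rr}\\
\hline
$k$-RR, $k>k^*(\eps)$ & from the root of \eqref{eq:root}$^\dagger$ & $\frac{\eps^2}{4\log k}$ as $k\to\infty$ & Theorem~\ref{thm:rr}\\
\hline
Optimized unary encoding, $\eps\le\eps_0$ & $\frac\eps2\tanh\frac\eps2$ & $\frac{\eps^2}{4}$ as $\eps\to0$ & Corollary~\ref{cor:oue}\\
\hline
\end{tabular}
\caption{Summary of results. The noisy max rows are worst cases over the scores and the number of candidates. The threshold $k^*$ is given in \eqref{eq:kstar}, and $\eps_0\approx3.21$. Entries marked $\dagger$ have no Liouvillian closed form in $\eps$ (Theorem~\ref{thm:closed}).}
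\label{tab:main}
\end{table}

\section{Introduction}

Mechanisms that satisfy $\eps$-differential privacy ($\eps$-DP)~\cite{DMNS06} are often accounted for under zero-concentrated differential privacy (zCDP)~\cite{DR16,BS16}, since zCDP parameters add under composition. Any slack in the parameter of a mechanism is then paid each time it is run. The best generic conversion, due to Steinke~\cite{Ste24}, charges $\eps\tanh(\eps/2)$. Harrison and Manurangsi~\cite{HM26} found the exact charge for the Laplace and discrete Laplace mechanisms, for RAPPOR, and for $k$-Randomized Response ($k$-RR) with $k\le6$. For $\eps$-bounded range ($\eps$-BR) mechanisms~\cite{DR19}, such as the exponential mechanism~\cite{MT07}, they showed that it is
\[
\rbr(\eps):=\frac{\eps}{e^\eps-1}+\log\frac{e^\eps-1}{\eps}-1 .
\]
All of these values are attained as the R\'enyi order $\alpha$ tends to one, and all are elementary functions of $\eps$. Among the cases left open in \cite{HM26} are report noisy max~\cite{DR14}, permute-and-flip~\cite{MS20}, optimized unary encoding~\cite{WBLJ17}, and $k$-RR for large $k$, where the authors also raise the question of whether a closed form exists. We show how much can be gained in these cases and where closed forms stop. Table~\ref{tab:main} collects the answers.

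Our main results concern report noisy max. One might hope that some noise distribution saves more over the generic conversion than Gumbel noise, which gives the exponential mechanism. For log-concave noise and arbitrarily many candidates, none does. If the mechanism is tightly $\eps$-DP, then its tight zCDP parameter $\rho$ satisfies
\[
\rbr(\eps)\le\rho\le\rpf(\eps),
\]
where $\rpf(\eps)$ is the tight parameter of permute-and-flip, and both ends are attained (Theorem~\ref{thm:rnm}). Most of the work goes into computing $\rpf$ (Theorem~\ref{thm:pf}). The key step is that permute-and-flip, on any two neighboring score vectors, is a post-processing of permute-and-flip on two candidates (Theorem~\ref{thm:two}). This also gives its exact R\'enyi curve and bounded range parameter. The reduction is false for Laplace noise (Proposition~\ref{prop:lap}).

For $k$-RR, \cite{HM26} gave a threshold $k^*(\eps)>6$ above which the KL divergence is not a valid zCDP parameter, and noted that their tightness proof extends to some $k>6$. We prove tightness all the way to $k^*(\eps)$ and reduce the remaining range to one equation with a unique root (Theorem~\ref{thm:rr}). This also settles optimized unary encoding. We then show that the resulting function of $\eps$ cannot be written using algebraic operations, exponentials, logarithms and antiderivatives, and that neither can $\rpf$ (Theorem~\ref{thm:closed}). So the alphabet sizes $k\le6$ treated in \cite{HM26} are exactly those for which such a formula exists for all $\eps$.

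\paragraph{Relation to earlier bounds.}
Reductions to two outputs are known for $\eps$-DP mechanisms~\cite{KOV15} and for the exponential mechanism~\cite{DDR20}, and Theorem~\ref{thm:two} is modeled on them. In those cases the range of the privacy loss can be read off from the definition. For permute-and-flip, finding this range is the main difficulty. Recent work gives the privacy profile and Gaussian DP parameter of BR mechanisms~\cite{GDG26,CPA26}, and there are bounds for report noisy max with general noise that grow with the number of candidates~\cite{ZW22,KRW24}.

The best bound for permute-and-flip that we can extract from earlier work is the Laplace value $\eps+e^{-\eps}-1$ of \cite{HM26}. It follows by interpolating between score vectors and applying the group privacy limit of Dong, Roth and Su~\cite{DRS22}. The worst-case privacy profile cannot give more, because every threshold test on the Laplace mechanism occurs as a two-candidate instance. The true value is strictly smaller for every $\eps>0$, and the gap grows like $\log\eps$. For example, at $\eps=1$ the generic bound is about $0.462$ and the Laplace bound about $0.368$, while $\rpf(1)\approx0.330$ and $\rbr(1)\approx0.123$.

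As $\eps\to0$, the $k$-RR problem becomes that of the optimal sub-Gaussian constant of a symmetric three-point distribution. The analogous threshold and tangency equation for that problem appear in \cite{AMN20,AMA25}. Our use of differential algebra follows the proof in \cite{BCDJ08} that the Lambert $W$ function is not Liouvillian.

\section{Preliminaries}

\subsection{Privacy and Related Tools}

\paragraph{Privacy notions.}
All our mechanisms have finitely many outputs. For $\alpha>1$, the R\'enyi divergence is $\dr{\alpha}{P}{Q}=\frac1{\alpha-1}\log\sum_lP_l^\alpha Q_l^{1-\alpha}$, and $\mathrm D_1$ is the KL divergence.

\begin{definition}[\cite{DMNS06,Mir17,BS16,DR19}]
Let $(P,Q)$ range over the ordered pairs of output distributions of a mechanism on neighboring inputs. The mechanism is
\begin{itemize}[nosep]
\item \emph{$\eps$-DP} if $P\le e^\eps Q$ for every pair;
\item \emph{$(\alpha,\hat\eps)$-RDP} if $\dr{\alpha}{P}{Q}\le\hat\eps$ for every pair;
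\item \emph{$\rho$-zCDP} if $\dr{\alpha}{P}{Q}\le\alpha\rho$ for every pair and every $\alpha\ge1$;
\item \emph{$\eta$-BR} if, for every pair, the values $\log(P_l/Q_l)$ lie in an interval of length $\eta$.
\end{itemize}
A guarantee holds \emph{tightly} if it fails for every smaller value of $\eps$, $\hat\eps$, $\rho$ or $\eta$, respectively.
\end{definition}

A pair $(P,Q)$ is a \emph{post-processing} of $(P^*,Q^*)$ if a single Markov kernel sends $P^*$ to $P$ and $Q^*$ to $Q$. We use that R\'enyi divergences do not increase under post-processing, and that they are jointly quasi-convex and lower semicontinuous~\cite{vEH14}. The following lemma is standard (cf.~\cite{KOV15,DDR20}).

\begin{lemma}\label{lem:post}
Let $0<q<p<1$, $a=\frac{1-p}{1-q}$ and $b=\frac pq$. If $aQ\le P\le bQ$, then $(P,Q)$ is a post-processing of $(\Ber(p),\Ber(q))$.
\end{lemma}
\begin{proof}
Send $1$ to $\frac{P-aQ}{1-a}$ and $0$ to $\frac{bQ-P}{b-1}$. Both are probability distributions. Since $q=\frac{1-a}{b-a}$, $p=bq$ and $1-p=a(1-q)$, this kernel maps $\Ber(q)$ to $Q$ and $\Ber(p)$ to $P$.
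\end{proof}

\paragraph{Existing tight bounds.}
We rely on one result of Harrison and Manurangsi.

\begin{proposition}[{\cite[Theorem 24 and its proof]{HM26}}]\label{prop:br}
If $\log(P/Q)$ takes values in an interval of length $\eta>0$, then $\dr{\alpha}{P}{Q}\le\alpha\rbr(\eta)$ for all $\alpha\ge1$. Equality holds at $\alpha=1$ when $\log(P/Q)$ takes the two values $-t^*$ and $\eta-t^*$, where $t^*=\eta-\log\frac{e^\eta-1}{\eta}$.
\end{proposition}

\subsection{Some Useful Inequalities}

Let $\sigma(v)=1/(1+e^{-v})$. Both $\sigma$ and $\sigma'(v)=\sigma(v)\sigma(-v)$ are log-concave. For $\eta>0$, write
\[
R_\alpha(v,\eta)=\dr{\alpha}{\Ber(\sigma(v+\eta))}{\Ber(\sigma(v))}.
\]
The first lemma refines Proposition~\ref{prop:br} by keeping track of the position $v$.

\begin{lemma}\label{lem:shift}
For every $\eta>0$ there is $v^*\le-\eta/2$ such that $R_1(v^*,\eta)=\rbr(\eta)$ and
\[
R_\alpha(v,\eta)\le\alpha\,R_1(\max\{v,v^*\},\eta)\qquad\text{for all }v\in\R,\ \alpha\ge1 .
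\]
\end{lemma}
\begin{proof}
The log-likelihood ratio of the pair takes the values $-t(v)$ and $\eta-t(v)$, where $t(v)=\log\frac{1+e^{v+\eta}}{1+e^v}$. The function $t$ increases from $0$ to $\eta$, and $t(-\eta/2)=\eta/2$. Define $v^*$ by $t(v^*)=t^*$. Since $t^*=\frac\eta2-\log\frac{\sinh(\eta/2)}{\eta/2}\in(0,\frac\eta2)$, we have $v^*\le-\eta/2$. Proposition~\ref{prop:br} gives $R_1(v^*,\eta)=\rbr(\eta)$ and proves the inequality for $v\le v^*$.

For $v>v^*$, it therefore suffices to show that $R_\alpha/R_1$ is non-increasing in $v$. Let
\[
\Lambda(s)=\log(1+e^{v+s\eta})-s\log(1+e^{v+\eta})-(1-s)\log(1+e^v).
\]
Then $\Lambda(\alpha)=(\alpha-1)R_\alpha$, $\Lambda(0)=\Lambda(1)=0$ and $\Lambda''(s)=\eta^2\sigma'(v+s\eta)$. For $\alpha>1$, Taylor's formula at $s=1$ gives
\begin{equation}\label{eq:taylor}
R_1=\eta^2\int_0^1s\,\sigma'(v+s\eta)\dd s,\qquad
\frac{R_\alpha}{R_1}=1+\frac{\int_1^\alpha(\alpha-s)\,\sigma'(v+s\eta)\dd s}{(\alpha-1)\int_0^1s\,\sigma'(v+s\eta)\dd s}.
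\end{equation}
Divide the numerator and denominator of the last fraction by $\sigma'(v+\eta)$. By log-concavity, $\sigma'(v+s\eta)/\sigma'(v+\eta)$ is non-increasing in $v$ when $s\ge1$ and non-decreasing in $v$ when $s\le1$. Hence the fraction is non-increasing in $v$.
\end{proof}

The second lemma drives the reduction to two candidates. Unmarked integrals are over $[0,\infty)$.

\begin{lemma}\label{lem:int}
Let $c>0$, and let $f:[0,\infty)\to[0,\infty)$ be non-increasing and zero beyond $1/c$, with $\int f>0$. Let $0\le g\le f$ be measurable and put $y=\int g/\int f$. Then
\[
\int(1-ct)g(t)\dd t\le y(2-y)\int(1-ct)f(t)\dd t .
\]
\end{lemma}
\begin{proof}
We may assume that $\int f=1$ and $y<1$. Let $S(t)=\int_t^\infty f$ and choose $t_0$ with $S(t_0)=1-y$. The function $h=f\mathbf 1_{[0,t_0]}-g$ has integral zero, is non-negative up to $t_0$, and is non-positive afterwards. So $\int(1-ct)h=c\int(t_0-t)h\ge0$, that is,
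\begin{equation}\label{eq:bathtub}
\int(1-ct)g\le\int_0^{t_0}(1-ct)f .
\end{equation}
Since $S$ is convex and $S(1/c)=0$, the function $\kappa(t)=\frac{1-ct}{2S(t)}$ is non-decreasing on $\{S>0\}$. The measure $\mathrm d\mu=2Sf\dd t$ is a probability measure on this set, and $\mu([t_0,\infty))=(1-y)^2$. Therefore
\[
\int_{t_0}^\infty(1-ct)f=\int_{t_0}^\infty\kappa\dd\mu\ge(1-y)^2\int\kappa\dd\mu=(1-y)^2\int(1-ct)f .
\]
Together with \eqref{eq:bathtub} and $1-(1-y)^2=y(2-y)$, this proves the lemma.
\end{proof}

\section{Central DP Mechanisms}

Report noisy max with a continuous noise distribution $\nu$ takes scores $s\in\R^d$ and outputs $\arg\max_l(s_l+Z_l)$, where the $Z_l$ are i.i.d.\ from $\nu$. We call $s,s'$ \emph{neighbors} if the coordinates of $s'-s$ lie in an interval of length one. A common shift of the scores does not change the output, so this is equivalent to sensitivity $1/2$ for general scores and to sensitivity $1$ for monotone scores. Unless stated otherwise, guarantees must hold for all $d\ge2$ and all neighbors in $\R^d$.

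\subsection{Permute-and-Flip}

The $\eps$-DP permute-and-flip mechanism~\cite{MS20} is report noisy max with exponential noise of rate $\eps$~\cite{DKS21}. Define
\[
P^y=\Ber(1-y/2),\qquad Q^x=\Ber(x/2),\qquad \Gamma_\eps=\{(x,y)\in(0,1]^2:xy=e^{-\eps}\}.
\]

\begin{theorem}[zCDP of permute-and-flip]\label{thm:pf}
For every $\eps>0$, the $\eps$-DP permute-and-flip mechanism is tightly $\rpf(\eps)$-zCDP, where $\rpf(\eps):=\max_{(x,y)\in\Gamma_\eps}\dr{1}{P^y}{Q^x}$. Writing $u=\eta/(e^\eta-1)$, we have
\begin{equation}\label{eq:pf-param}
\rpf(\eps)=\frac{\eta(u+\eta)}{1+u+\eta}-\log\frac{1+u+\eta}{1+u}
\quad\text{for the unique $\eta>0$ with}\quad
e^\eps=\frac{(1+u)(1+u+\eta)}{4u}.
\end{equation}
Moreover, $\rpf(\eps)=\frac{\eps^2}2-\frac{\eps^3}4+O(\eps^4)$ as $\eps\to0$, and $\rpf(\eps)=\eps-\log\eps-1+\log4+o(1)$ as $\eps\to\infty$.
\end{theorem}

Thus permute-and-flip costs about four times as much as the exponential mechanism for small $\eps$, but only an additive $\log4+o(1)$ more for large $\eps$. The difference of two independent exponentials is a Laplace variable, so each pair $(P^y,Q^x)$ comes from thresholding the Laplace mechanism. One bit is not a sufficient statistic for the Laplace pair, and hence $\rpf(\eps)<\eps+e^{-\eps}-1$.

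\subsubsection{RDP Bound Derivation}

Let $w_l=e^{\eps s_l}$ be the \emph{weight} of candidate $l$. The variables $U_l=e^{-\eps Z_l}$ are uniform on $[0,1]$, and the winner minimizes $U_l/w_l$. So candidate $i$ wins with probability
\begin{equation}\label{eq:pi}
\pi_i(w)=w_i\int_0^{1/w_i}\prod_{l\ne i}(1-tw_l)_+\dd t>0,
\end{equation}
which is unchanged if all weights are scaled by a common factor. For $x,y\in(0,1]$, the weights $(1,y)$ and $(x,1)$ select the first candidate with probabilities $1-y/2$ and $x/2$. They come from neighboring scores exactly when $xy\ge e^{-\eps}$. We now show that these instances dominate all others.

\begin{theorem}[Two candidates suffice]\label{thm:two}
Let $P,Q$ be the output distributions of $\eps$-DP permute-and-flip on two neighbors in $\R^d$. There is $(x,y)\in\Gamma_\eps$ such that
\[
\frac{y}{2-x}\le\frac{P_l}{Q_l}\le\frac{2-y}{x}\qquad\text{for every candidate }l .
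\]
Consequently, $(P,Q)$ is a post-processing of $(P^y,Q^x)$.
\end{theorem}
\begin{proof}
Write $Q=\pi(w)$ and $P=\pi(w')$, with the weights scaled so that $w\le w'\le e^\eps w$ coordinatewise. Choose distinct candidates $i$ and $j$ at which $P_l/Q_l$ is largest and smallest, respectively. For any weight vector $\omega$, set
\[
f_\omega(t)=\mathbf 1\big[t\max\{\omega_i,\omega_j\}\le1\big]\prod_{l\ne i,j}(1-t\omega_l)_+,\qquad I(\omega)=\int f_\omega .
\]
By \eqref{eq:pi}, the same function $f_\omega$ describes both candidates:
\[
\pi_i(\omega)=\omega_i\int(1-t\omega_j)f_\omega,\qquad\pi_j(\omega)=\omega_j\int(1-t\omega_i)f_\omega .
\]
The value $f_\omega(t)$ is non-increasing in $t$ and in each weight, and $I(e^\eps w)=e^{-\eps}I(w)$. Hence
\[
x:=\frac{I(e^\eps w)}{I(w')},\qquad y:=\frac{I(w')}{I(w)}
\]
defines a point of $\Gamma_\eps$. Use $w'_i\le e^\eps w_i$ and $w'_j\ge w_j$, and then Lemma~\ref{lem:int} with $f=f_w$, $g=f_{w'}$ and $c=w_j$. This gives
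\[
P_i\le e^\eps w_i\int(1-tw_j)f_{w'}\le e^\eps y(2-y)\,Q_i=\frac{2-y}{x}\,Q_i .
\]
We also have $w'\le e^\eps w\le e^\eps w'$ and $\pi(e^\eps w)=Q$. The same argument, applied to $(w',e^\eps w)$ with $i$ and $j$ exchanged, yields
\[
Q_j\le e^\eps x(2-x)\,P_j=\frac{2-x}{y}\,P_j .
\]
The choice of $i$ and $j$ extends both bounds to every candidate. The last claim is Lemma~\ref{lem:post}.
\end{proof}

\begin{corollary}[RDP and range of permute-and-flip]
For every $\alpha\ge1$, the $\eps$-DP permute-and-flip mechanism is tightly $(\alpha,\hat\eps)$-RDP with $\hat\eps=\max_{\Gamma_\eps}\dr{\alpha}{P^y}{Q^x}$. It is tightly $\eta$-BR with $\eta=2\log(2e^{\eps/2}-1)<\eps+\log4$.
\end{corollary}
\begin{proof}
Each pair $(P^y,Q^x)$ with $(x,y)\in\Gamma_\eps$ occurs, and by Theorem~\ref{thm:two} only these pairs matter. The range of such a pair is $\eps+\log((2-x)(2-y))$. Given $xy=e^{-\eps}$, this is largest at $x=y=e^{-\eps/2}$.
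\end{proof}

\subsubsection{From RDP to zCDP}

For a fixed pair, $\mathrm D_\alpha/\alpha$ need not be largest at $\alpha=1$. We will bound it by the KL divergence of a possibly different pair.

\begin{proof}[Proof of Theorem~\ref{thm:pf}]
The two-candidate instances at $\alpha=1$ show that no parameter below $\rpf(\eps)$ is valid. For the upper bound, by Theorem~\ref{thm:two} it suffices to prove $\dr{\alpha}{P^y}{Q^x}\le\alpha\rpf(\eps)$ on $\Gamma_\eps$.

Write $x=2\sigma(v)$ and $y=2\sigma(-v-\eta)$. Then $\eta>0$, $v\le0\le v+\eta$, and the divergence equals $R_\alpha(v,\eta)$. Let $v^*$ be as in Lemma~\ref{lem:shift}. If $v\ge v^*$, the lemma gives $R_\alpha(v,\eta)\le\alpha R_1(v,\eta)\le\alpha\rpf(\eps)$.

Otherwise $v<v^*\le-\eta/2$, so $\bar x=2\sigma(v^*)$ and $\bar y=2\sigma(-v^*-\eta)$ lie in $(0,1]$. The function $v\mapsto\sigma(v)\sigma(-v-\eta)$ is log-concave and symmetric about $-\eta/2$, so $\bar x\bar y\ge xy=e^{-\eps}$. Thus $(P^{\bar y},Q^{\bar x})$ is also a neighboring pair for permute-and-flip, and its KL divergence is at most $\rpf(\eps)$ by Theorem~\ref{thm:two}. Lemma~\ref{lem:shift} gives $R_\alpha(v,\eta)\le\alpha R_1(v^*,\eta)\le\alpha\rpf(\eps)$, as required.

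\paragraph{The maximizing pair.}
For $y\in[e^{-\eps},1]$, let $p=1-y/2$, $q=e^{-\eps}/(2y)$ and $\varphi(y,\eps)=\dr{1}{\Ber(p)}{\Ber(q)}$. Put $o_p=\frac p{1-p}\ge1$, $o_q=\frac q{1-q}\le1$ and $\chi(o)=o-\log o$. Then
\[
2\,\partial_y\varphi=\frac{p-q}{(1-p)(1-q)}-\log\frac{o_p}{o_q}=\chi(o_p)-\chi(o_q).
\]
Both odds have negative derivative in $y$, while $\chi'>0$ on $(1,\infty)$ and $\chi'<0$ on $(0,1)$. So $\partial_y^2\varphi<0$ in the interior. Also, $\partial_y\varphi$ is positive at $y=e^{-\eps}$, where $o_q=1$, and negative at $y=1$, where $o_p=1$. The maximizer is therefore the unique interior point at which
\begin{equation}\label{eq:crit}
\eta=\log(o_p/o_q)=o_p-o_q .
\end{equation}
Solving gives $o_q=u$ and $o_p=u+\eta$. Substituting into $4q(1-p)=e^{-\eps}$ and $\varphi=p\eta+\log\frac{1-p}{1-q}$ gives \eqref{eq:pf-param}. Conversely, $u<1<u+\eta$ for every $\eta>0$, so each solution $\eta$ in \eqref{eq:pf-param} produces an interior critical point. Hence $\eta$ is unique.

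\paragraph{Asymptotics.}
We have $\eta=\eps+\log((2-x)(2-y))\in[\eps,2\eps]$. As $\eps\to0$, expanding \eqref{eq:pf-param} gives $\eps=\eta/2+\eta^2/16+O(\eta^3)$, so $\eta=2\eps-\eps^2/2+O(\eps^3)$. Since $v\le0\le v+\eta$, equation \eqref{eq:taylor} gives $\rpf=\eta^2/8+O(\eta^4)$, and the first expansion follows. As $\eps\to\infty$, equation \eqref{eq:pf-param} gives $\eta=\eps+\log4+o(1)$ and $\rpf=\eta-1-\log\eta+o(1)$.
\end{proof}

\subsection{Report Noisy Max with Log-Concave Noise}

Let $\eps(\nu)$ and $\rho(\nu)$ be the tight DP and zCDP parameters of report noisy max with noise $\nu$, over all numbers of candidates. They may be infinite.

\begin{theorem}[Best and worst log-concave noise]\label{thm:rnm}
Suppose that $\nu$ has a log-concave density. If $\eps(\nu)=\infty$, then $\rho(\nu)=\infty$. If $\eps(\nu)=\eps<\infty$, then $\eps>0$ and
\[
\rbr(\eps)\le\rho(\nu)\le\rpf(\eps).
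\]
For every $\eps>0$, Gumbel noise attains the lower bound and exponential noise attains the upper bound.
\end{theorem}
\begin{proof}
Let $f$ be the density and $\bar F(x)=\nu((x,\infty))$. Let $\lambda\in(0,\infty]$ be the limit of the right derivative of $-\log f$ at $+\infty$, with $\lambda=\infty$ if the support is bounded above. We bound both parameters in terms of $\lambda$, and find in particular that $\eps(\nu)=\lambda$.

\paragraph{Lower bound.}
We use the classical Gumbel limit for maxima. Fix $t\ne0$. As $x$ increases to the right endpoint of the support, $\bar F(x+t)/\bar F(x)\to e^{-\lambda t}\in[0,\infty]$. For a finite endpoint this is immediate. Otherwise it follows by integrating the same limit for $f$. Choose $b_n$ with $\bar F(b_n)=1/n$, and let $M_n$ be the maximum of $n$ independent noise variables. Then
\[
\Pr[M_n-b_n\le t]=(1-\bar F(b_n+t))^n\longrightarrow\exp(-e^{-\lambda t}).
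\]
Take $n$ candidates with score $a$ and $n$ with score $0$, and let $p_n(a)$ be the probability that the winner is in the first group. The instances $a+1$ and $a$ are neighbors, so $(\Ber(p_n(a+1)),\Ber(p_n(a)))$ is a post-processing of a neighboring pair.

If $\lambda=\infty$, then $M_n-b_n\to0$ in probability. Hence $p_n(1/2)\to1$ and $p_n(-1/2)\to0$, which forces $\eps(\nu)=\rho(\nu)=\infty$. If $\lambda<\infty$, then $p_n(a)\to\sigma(\lambda a)$, because the difference of two independent Gumbel variables is logistic. Therefore
\[
\eps(\nu)\ge\sup_v\log\frac{\sigma(v+\lambda)}{\sigma(v)}=\lambda,\qquad\rho(\nu)\ge\sup_vR_1(v,\lambda)=\rbr(\lambda).
\]

\paragraph{Upper bound.}
Let $\lambda<\infty$. We split off an exponential summand, as in Khinchine's representation of monotone densities. The function $G(x)=e^{\lambda x}f(x)$ is non-decreasing and tends to $0$ at $-\infty$. Take it to be right-continuous, and define the measure $\tau(\mathrm dy)=\lambda^{-1}e^{-\lambda y}\dd G(y)$. Then
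\[
\int_{(-\infty,x]}\lambda e^{-\lambda(x-y)}\,\tau(\mathrm dy)=e^{-\lambda x}G(x)=f(x).
\]
Integrating over $x$ shows that $\tau$ is a probability measure. So $\nu$ is the law of $Y+W$, where $Y\sim\tau$ and $W$ is an independent exponential variable of rate $\lambda$.

Report noisy max with noise $\nu$ is thus $\lambda$-DP permute-and-flip run on the scores $s_l+Y_l$. For each fixed value of $(Y_l)_l$, neighbors remain neighbors. Averaging over $(Y_l)_l$ gives $\eps(\nu)\le\lambda$. By Theorem~\ref{thm:pf} and quasi-convexity, it also gives $\rho(\nu)\le\rpf(\lambda)$.

\paragraph{Attainment.}
Gumbel noise of scale $1/\eps$ and exponential noise of rate $\eps$ are both log-concave with $\lambda=\eps$. The first selects $l$ with probability proportional to $e^{\eps s_l}$, so it is $\eps$-BR and Proposition~\ref{prop:br} applies. The second is covered by Theorem~\ref{thm:pf}.
\end{proof}

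In particular, the textbook version with Laplace noise of scale $1/\eps$~\cite{DR14} is $\rpf(\eps)$-zCDP. The next example shows that, for small $\eps$, it does not attain the lower bound and its worst case needs more than two candidates.

\begin{proposition}\label{prop:lap}
Report noisy max with Laplace noise of scale $1/\eps$ is $\rbr(\eps)$-zCDP on two candidates. On four candidates, its tight zCDP parameter is at least $(\frac{49}{36}-o(1))\rbr(\eps)$ as $\eps\to0$.
\end{proposition}
\begin{proof}
Let $H$ be the distribution function of the difference of two independent standard Laplace variables. For $t\ge0$ we have $1-H(t)=(2+t)e^{-t}/4$ and $H'(t)=(1+t)e^{-t}/4$. The inequality $H'\le H(1-H)$ reduces to $(1+t/2)^2\le e^t$, and it extends to $t<0$ by symmetry. So $\log\frac H{1-H}$ is $1$-Lipschitz, and the two-candidate mechanism is $\eps$-BR.

Now compare the scores $(1,1,0,0)$ and $(0,0,0,0)$. One of the first two candidates wins with probability $J(\eps)$ and $J(0)=\frac12$, respectively. Here $J$ is the distribution function of the difference of two independent maxima of two standard Laplace variables. With $F$ and $f=\min\{F,1-F\}$ the Laplace distribution function and density,
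\[
J'(0)=\int_\R(2Ff)^2=4\int_0^1r^2\min\{r,1-r\}\dd r=\frac7{24}.
\]
The KL divergence is thus at least $(2+o(1))(7\eps/24)^2=(\frac{49}{288}+o(1))\eps^2$, while $\rbr(\eps)\sim\eps^2/8$.
\end{proof}

\section{Local DP Mechanisms}

\subsection{$k$-Randomized Response}

The $\eps$-DP $k$-RR mechanism~\cite{KBR16} reports the true symbol with probability $\frac{e^\eps}{e^\eps+k-1}$ and each other symbol with probability $\frac1{e^\eps+k-1}$. Any two inputs are neighbors. Merging the outputs of likelihood ratio one changes no divergence and leaves the pair
\begin{equation}\label{eq:pair}
P=\frac{(e^\eps,\,1,\,k-2)}{e^\eps+k-1},\qquad Q=\frac{(1,\,e^\eps,\,k-2)}{e^\eps+k-1}.
\end{equation}
The tight zCDP parameter is $\rho_k(\eps):=\sup_{\alpha\ge1}\dr{\alpha}{P}{Q}/\alpha$. We allow any real $k\ge2$, and write
\[
m=\tfrac12(k-2)e^{-\eps/2},\qquad N(z)=\cosh z+m .
\]
By \cite[Lemma 18]{HM26}, $\rho_k(\eps)$ exceeds the KL divergence when $k$ is larger than
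\begin{equation}\label{eq:kstar}
k^*(\eps)=\frac{2(e^\eps-1)(e^\eps-1-\eps)}{\eps(e^\eps+1)-2e^\eps+2}.
\end{equation}
We show that this threshold is exact and describe what happens beyond it.

\begin{theorem}[zCDP of $k$-RR]\label{thm:rr}
The function $k^*$ increases strictly from $6$ to $\infty$ on $(0,\infty)$. For $\eps>0$ and real $k\ge2$, the following hold.
\begin{enumerate}[(a)]
\item If $k\le k^*(\eps)$, then $\rho_k(\eps)=\dr{1}{P}{Q}=\frac{\eps(e^\eps-1)}{e^\eps+k-1}$.
\item If $k>k^*(\eps)$, then the equation
\begin{equation}\label{eq:root}
\Big(z^2-\frac{\eps^2}4\Big)\frac{\sinh z}{2zN(z)}=\log\frac{N(z)}{N(\eps/2)}
\end{equation}
has a unique root $z^*>\eps/2$, and $\rho_k(\eps)=\frac{\eps^2\sinh z^*}{2z^*N(z^*)}>\dr{1}{P}{Q}$. The root is simple. The left side of \eqref{eq:root} is larger than the right on $(\eps/2,z^*)$ and smaller on $(z^*,\infty)$.
\item For fixed $\eps$, we have $\rho_k(\eps)=(1+o(1))\frac{\eps^2}{4\log k}$ as $k\to\infty$.
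\end{enumerate}
\end{theorem}

By (b), doubling and then bisection compute $z^*$, with one evaluation of \eqref{eq:root} per bit. The upper bound stated in \cite[Theorem 20]{HM26} is asymptotic to $2\eps^2/\log k$, so by (c) it can be improved by a factor of $8$ in the limit, and by no more.

\begin{proof}
Put $z=(\alpha-\frac12)\eps$ and $z_0=\eps/2$. Then $\sum_lP_l^\alpha Q_l^{1-\alpha}=N(z)/N(z_0)$ and $\alpha(\alpha-1)\eps^2=z^2-z_0^2$. Let $\ell(z)=\log\frac{N(z)}{N(z_0)}$ and $\psi(z)=\frac{\sinh z}{2zN(z)}$. We get
\[
\frac{\dr{\alpha}{P}{Q}}{\alpha}=\eps^2\Psi(z),\qquad\text{where}\quad\Psi(z):=\frac{\ell(z)}{z^2-z_0^2}=\frac{\int_{z_0}^z2t\,\psi(t)\dd t}{\int_{z_0}^z2t\dd t}
\]
and $\Psi(z_0):=\psi(z_0)$. Differentiating shows that $\psi'(z)$ has the sign of $m-r(z)$, where
\[
r(z)=\frac{\sinh z\cosh z-z}{z\cosh z-\sinh z}=\frac{\sum_{n\ge1}4^n\,z^{2n+1}/(2n+1)!}{\sum_{n\ge1}2n\,z^{2n+1}/(2n+1)!}.
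\]
The coefficients are positive and their ratio $4^n/(2n)$ is strictly increasing, so $r$ is strictly increasing. Also $r(0^+)=2$ and $r(\infty)=\infty$. Clearing denominators gives $k^*(\eps)=2+2e^{\eps/2}r(\eps/2)$. This proves the claim about $k^*$, and shows that $k\le k^*(\eps)$ if and only if $m\le r(z_0)$.

\paragraph{Proof of (a).}
Here $\psi$ decreases on $[z_0,\infty)$, so its weighted average $\Psi$ is at most $\psi(z_0)$. Finally, $\eps^2\psi(z_0)=\frac{\eps(e^\eps-1)}{e^\eps+k-1}$.

\paragraph{Proof of (b).}
Let $\Theta(z)=(z^2-z_0^2)\psi(z)-\ell(z)$, the difference of the two sides of \eqref{eq:root}. Then $\Psi'$ has the sign of $\Theta$, and
\[
\Theta(z_0)=0,\qquad\Theta'(z)=(z^2-z_0^2)\psi'(z),\qquad\Theta(z)\sim-z/2\quad\text{as }z\to\infty .
\]
Since $m>r(z_0)$, the derivative $\Theta'$ is positive on $(z_0,r^{-1}(m))$ and negative afterwards. So $\Theta$ has one zero $z^*>z_0$, where it changes from positive to negative, and $\Theta'(z^*)<0$. This is the unique maximizer of $\Psi$, and $\Psi(z^*)=\psi(z^*)$.

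\paragraph{Proof of (c).}
Let $L=\log m=\log k+O(1)$. We have $\ell(2L)=L+O(1)$, so $\Psi(2L)=\frac{1+o(1)}{4L}$. For $z\le L/2$ we have $\psi(z)\le\frac{\cosh z}{2m}\le e^{-L/2}$, and hence $\Psi(z)\le e^{-L/2}$. For $z\ge L/2$,
\[
\ell(z)\le\log(1+e^{z-L})\le(z-L)_++\log2\le\frac{z^2}{4L}+\log2,
\]
so $\Psi(z)\le\frac{1+o(1)}{4L}$ uniformly in this range.
\end{proof}

\subsection{Optimized Unary Encoding}

Optimized unary encoding~\cite{WBLJ17} outputs one independent bit per symbol. The bit of the true symbol is $\Ber(\frac12)$, and every other bit is $\Ber(\frac1{e^\eps+1})$.

\begin{corollary}\label{cor:oue}
On any alphabet with at least two symbols, $\eps$-DP optimized unary encoding is tightly $\rho_{e^\eps+3}(\eps)$-zCDP. This value equals the KL divergence $\frac\eps2\tanh\frac\eps2$ if and only if $\eps\le\eps_0$, where $\eps_0\approx3.21$ is the unique positive root of $4\sinh\eps=\eps(\cosh\eps+3)$.
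\end{corollary}
\begin{proof}
For two inputs, the likelihood ratio depends only on their two bits. Grouping these as $(1,0)$, $(0,1)$ or equal gives \eqref{eq:pair} with $k=e^\eps+3$. Then $m=\cosh(\eps/2)$, and the condition $m\le r(\eps/2)$ becomes
\[
0\le4\sinh\eps-\eps(\cosh\eps+3)=\eps^3\sum_{n\ge1}\frac{3-2n}{(2n+1)!}\,\eps^{2n-2}.
\]
The last sum decreases strictly from $1/6$ to $-\infty$.
\end{proof}

\section{Non-Existence of Closed Forms}

Theorems~\ref{thm:pf} and~\ref{thm:rr}(b) each require solving an equation. We now prove that this cannot be avoided with the usual stock of functions. In this section, all fields consist of meromorphic functions of $\eps$ on a disc centered on the real axis. They contain $\C$ and are closed under the derivative in $\eps$, which we denote by a prime. We shrink the disc whenever needed.

\begin{definition}
A \emph{Liouvillian extension} of $K_0$ is the top of a finite tower $K_0\subseteq\dots\subseteq K_n$ with $K_i=K_{i-1}(t_i)$, where for each $i$ either $t_i$ is algebraic over $K_{i-1}$, or $t_i'\in K_{i-1}$, or $t_i'/t_i\in K_{i-1}$. A real function is \emph{Liouvillian near $\eps_1$} if it agrees near $\eps_1$ with an element of a Liouvillian extension of $\C$.
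\end{definition}

This covers every finite expression built from $\eps$ and constants by arithmetic, roots of polynomials, exponentials, logarithms and antiderivatives. It includes the hyperbolic functions and their inverses, the error function and the polylogarithms. It does not include implicitly defined functions such as Lambert's $W$.

\begin{theorem}\label{thm:closed}
Let $\eps_1>0$. The function $\rpf$ is not Liouvillian near $\eps_1$. For any fixed $k>k^*(\eps_1)$, the function $\rho_k$ is not Liouvillian near $\eps_1$.
\end{theorem}

Since $k^*(0^+)=6$, the second statement applies to every $k\ge7$ once $\eps_1$ is small enough. We need two results from differential algebra, stated here in the special cases that we use.

\begin{proposition}[Rosenlicht \cite{Ros69}; see also \cite{BCDJ08}]\label{prop:ros}
Let $f_1,\dots,f_n$ be holomorphic, and suppose that all $f_i$ and $e^{f_i}$ lie in a Liouvillian extension of $K$. If $K(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ is algebraic over both $K(f_1,\dots,f_n)$ and $K(e^{f_1},\dots,e^{f_n})$, then it is algebraic over $K$.
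\end{proposition}

\begin{proposition}[Ax \cite{Ax71}]\label{prop:ax}
If holomorphic functions $f_1,\dots,f_n$ are linearly independent over $\mathbb Q$ modulo constants, then $f_1,\dots,f_n,e^{f_1},\dots,e^{f_n}$ have transcendence degree at least $n+1$ over $\C$.
\end{proposition}

In Proposition~\ref{prop:ros} and below, $K(\cdots)$ denotes ordinary field adjunction. Such an auxiliary field need not be closed under the derivative, but it is whenever it is algebraic over $K$.

\subsection{Permute-and-Flip}

\begin{proof}[Proof of Theorem~\ref{thm:closed} for $\rpf$]
Let $K=\C(e^\eps)$, and suppose that $\rpf$ is Liouvillian near $\eps_1$. Then it lies in a Liouvillian extension of $K$. The maximizer $y=y(\eps)$ in the proof of Theorem~\ref{thm:pf} is analytic by the implicit function theorem, since $\partial_y^2\varphi<0$. As $\partial_y\varphi=0$ there,
\[
\rpf'=\partial_\eps\varphi=\frac{p-q}{1-q}=1-\frac{y^2}{2y-e^{-\eps}} .
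\]
So $y$ satisfies a monic quadratic equation over $K(\rpf')$, and it too lies in a Liouvillian extension of $K$. By \eqref{eq:crit},
\[
\eta=\frac{2-y}{y}-\frac{e^{-\eps}}{2y-e^{-\eps}},\qquad e^\eta=\frac{(2-y)(2y-e^{-\eps})}{e^{-\eps}y}.
\]
Both are non-constant rational expressions in $y$ over $K$. Hence $y$ is algebraic over each of $K(\eta)$ and $K(e^\eta)$. By Proposition~\ref{prop:ros}, $\eta$ and $e^\eta$ are algebraic over $K$, which has transcendence degree one over $\C$. By Proposition~\ref{prop:ax}, $\eta$ is constant. This is impossible, since $\eta$ determines $\eps$ in \eqref{eq:pf-param}.
\end{proof}

\subsection{$k$-Randomized Response}

\begin{proof}[Proof of Theorem~\ref{thm:closed} for $\rho_k$]
Let $K_0=\C(\eps,e^{\eps/2})$. The root $z=z^*(\eps)$ of \eqref{eq:root} is simple, so it is analytic near $\eps_1$. Regard the following as functions of $\eps$:
\[
E=e^z,\quad N=\cosh z+m,\quad N_0=\cosh\tfrac\eps2+m,\quad\ell=\log\frac N{N_0},\quad\gamma=\frac{\sinh z}{N},\quad\beta=\frac{\rho_k}{\eps^2}.
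\]
Note that $m,N_0\in K_0$, that $N,\gamma,e^\ell\in K_0(E)$, and that $0<\gamma<1$ for real $\eps$. Equation \eqref{eq:root} and the definition of $\gamma$ read
\begin{equation}\label{eq:rel}
\ell=\gamma\Big(\frac z2-\frac{\eps^2}{8z}\Big),\qquad(1-\gamma)E-(1+\gamma)E^{-1}=2\gamma m .
\end{equation}
Suppose that $\beta$ lies in a Liouvillian extension $F$ of $K_0$. We reach a contradiction in three steps.

\paragraph{Step 1: $z$ and $E$ are algebraic over $F$.}
Theorem~\ref{thm:rr}(b) gives $\ell=\beta(z^2-\eps^2/4)$ and $\gamma=2\beta z$. When we differentiate the first identity, the terms with $z'$ cancel by the second. What remains is
\[
\frac{m'}N-\frac{N_0'}{N_0}=\beta'\Big(z^2-\frac{\eps^2}4\Big)-\frac{\beta\eps}2 .
\]
Since $m'=-m/2\ne0$, we get $1/N=Az^2+B$ with $A,B\in F$. Using $\sinh^2z=(N-m)^2-1$,
\[
4\beta^2z^2=\gamma^2=1-2m(Az^2+B)+(m^2-1)(Az^2+B)^2 .
\]
This is a polynomial equation for $z$ over $F$, of degree four if $A\ne0$ and of degree two if $A=0$. So $z$ is algebraic over $F$, and then so are $N$ and $E$.

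\paragraph{Step 2: $z$ and $E$ are algebraic over $K_0$.}
Let $K_0\subseteq\dots\subseteq K_n=F$ be the tower, and let $i$ be least such that $z$ and $E$ are both algebraic over $K_i$. Suppose that $i\ge1$ and write $K=K_{i-1}$. Then $K(z,E)=K(z,\ell,E,e^\ell)$ has transcendence degree one over $K$.

First suppose that $E$ is transcendental over $K$. Then $K(z,E)$ is algebraic over $K(E,e^\ell)$. It is also algebraic over $K(z,\ell)$: the first equation in \eqref{eq:rel} puts $\gamma$ in that field, and the second is a quadratic equation for $E$. Proposition~\ref{prop:ros}, with $f_1=z$ and $f_2=\ell$, makes $E$ algebraic over $K$, a contradiction.

So $E$ is algebraic over $K$, and $z$ is transcendental over $K(E)$. This field is closed under the derivative, so it contains $\gamma'$, $z'=E'/E$ and $\ell'=N'/N-N_0'/N_0$. Differentiating the first equation in \eqref{eq:rel} gives
\[
\ell'=\frac{\gamma'}2\,z+\frac{\gamma z'}2-\frac{(\gamma\eps^2)'}8\,z^{-1}+\frac{\gamma\eps^2z'}8\,z^{-2}.
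\]
This is a Laurent polynomial relation for $z$ over $K(E)$, so the coefficient of $z^{-2}$ vanishes. Then $z'=0$ and $z\in\C$, again a contradiction. Hence $i=0$.

\paragraph{Step 3: the base field.}
The functions $z,e^z,\ell,e^\ell$ are now algebraic over $K_0$, which has transcendence degree two over $\C$. Proposition~\ref{prop:ax}, applied to $(\eps,z)$ and to $(\eps,\ell)$, shows that $z$ and $\ell$ are affine in $\eps$ with rational slopes. Write $z=a\eps+c$ with $a\in\mathbb Q$.

By the first equation in \eqref{eq:rel}, $\gamma\in\C(\eps)$. By its definition, $\gamma$ is algebraic over $\C(e^\eps)$. Since $\eps$ and $e^\eps$ are algebraically independent, $\gamma$ is a constant in $(0,1)$. The second equation in \eqref{eq:rel} becomes
\[
(1-\gamma)e^c\,e^{a\eps}-(1+\gamma)e^{-c}\,e^{-a\eps}=\gamma(k-2)\,e^{-\eps/2},
\]
where all three coefficients are non-zero constants. If $a=0$, the left side is constant and the right side is not. If $a\ne0$, one of the rates $a$ and $-a$ differs from both other rates, which contradicts the linear independence of exponentials.
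\end{proof}

\section{Conclusion}

For report noisy max with log-concave noise, the bounded range value of \cite{HM26} is the smallest possible zCDP parameter at a given tight $\eps$, and the value for permute-and-flip is the largest. For $k$-RR, their KL formula holds exactly up to $k^*(\eps)$. Permute-and-flip also separates the two features shared by their tight bounds: its parameter is a KL divergence, yet it has no Liouvillian closed form.

We have not found the tight parameter for report noisy max with Laplace noise. As $\eps\to0$, our results place it between $(\frac{49}{288}-o(1))\eps^2$ and $\frac12\eps^2$, and Proposition~\ref{prop:lap} shows that more than two candidates must be considered. We also do not know whether the lower bound in Theorem~\ref{thm:rnm} holds without log-concavity.

\end{document}
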